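\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{\sc A Square Root Threshold for Regular Variation of Degree Mass Functions in Perturbed Preferential Attachment Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Resnick showed that the limiting joint mass function of in- and out-degree in the linear preferential attachment model is regularly varying. We determine how far the weights can move from linearity before this fails. Perturb each weight by a function of both degrees, of size at most $\eps(d)\sqrt d$, where $d$ is the degree that the weight governs. Here $\eps$ is non-increasing, slowly varying, and bounded by a small constant depending on the model parameters. The limiting degree distribution then exists and is a regularly varying measure. Its mass function is regularly varying for all such perturbations if and only if $\sum\eps(n)/n<\infty$. The scaled mass function has a positive limit almost everywhere for all such perturbations if and only if $\sum\eps(n)^2/n<\infty$. When the second series diverges, we construct a network with the tail indices of the linear model whose tail measure is singular and whose scaled mass function tends to zero almost everywhere.
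\end{abstract}

\noindent{\bf Keywords:} Multivariate regular variation, preferential attachment, mass functions, birth processes, Dini conditions, Riesz products.

\section{Introduction}
Heavy tails in network data are described in two ways: by the proportion of nodes whose degrees exceed large thresholds, and by the proportion whose degrees equal given large values. The first description is regular variation of a measure and the second is regular variation of a mass function. In several dimensions, neither implies the other without further conditions; see \cite{dHR} for densities.

For the directed preferential attachment model of \cite{BBCR,KRR}, both descriptions are valid. Regular variation of the limiting joint distribution of in- and out-degree was proved in \cite{RS,SRTDWW}. Wang and Resnick \cite{WR} developed the notion for mass functions and obtained
\begin{equation}\label{local}
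\lim_{t\to\infty}t^{1+c_1+c_2}\,p([t^{c_1}x_1],[t^{c_2}x_2])=\Lambda(x_1,x_2)>0,\qquad x_1,x_2>0,
\end{equation}
for the degree mass function $p$, where $1/c_1$ and $1/c_2$ are the tail indices. Their calculation uses a negative binomial representation, which is available because the attachment weights are exactly affine. No real network follows such a rule exactly, so it is natural to ask how much error \eqref{local} tolerates.

One dimension suggests that it tolerates a great deal. There the degree distribution is that of a birth process at an independent exponential time \cite{RTV}. With birth rates $cf(i)$, the mass at $i$ is
\[
\frac1{1+cf(i)}\prod_{l<i}\frac{cf(l)}{1+cf(l)},
\]
which is regularly varying whenever $f(i)\sim i$. In two dimensions we find a threshold just below the square root of the degree. For illustration, allow the weight governing a degree $d$ to be changed by a function of both degrees that is bounded by $\eps_0\sqrt d/\log^a(e+d)$, with $\eps_0$ small and $a\ge0$. The measure is always regularly varying, but there are three regimes for the mass function.
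\begin{enumerate}
\item[(i)] If $a>1$, then \eqref{local} holds locally uniformly.
\item[(ii)] If $1/2<a\le1$, then \eqref{local} holds almost everywhere, but the mass function may fail to be regularly varying under every choice of scaling functions.
\item[(iii)] If $a\le1/2$, the tail measure may be singular and the limit in \eqref{local} may be zero almost everywhere.
\end{enumerate}
The exact criteria are in Proposition~\ref{final}. In our examples each weight is strictly increasing in the degree it governs, and the tail indices are those of the linear model. Thus the gap between measures and mass functions studied in \cite{WR} occurs in preferential attachment networks whose weights are very nearly linear.

Several ideas come from elsewhere. Birth process methods for urns and networks go back to \cite{AK,RTV}, and we use Kendall's mixed Poisson representation \cite{Ken}. Urns with almost linear weights, each depending only on its own count, are studied in \cite{GG}. Square summability as the condition for absolute continuity is familiar from Kakutani's theorem \cite{Kak}, from quasiconformal mappings \cite{Car} and from elliptic-harmonic measure \cite{FJK}; our second criterion is an analogue for networks. The examples combine Doob's $h$-transform with Riesz products \cite[Chapter V]{Zyg}.

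Section~\ref{prelim} gives the definitions, the network model and the associated birth process. Section~\ref{dini} proves two sufficient conditions for birth processes, which are carried over to networks in Section~\ref{app1}. Section~\ref{riesz} constructs the examples, and Section~\ref{app2} concludes that neither condition can be weakened.

\section{Preliminaries}\label{prelim}
\subsection{Multivariate Regular Variation}
Products, inequalities and integer parts of vectors are taken coordinatewise. We write $|z|=z_1+z_2$, $t^c=(t^{c_1},t^{c_2})$ and $\nabla_kF(z)=F(z+e_k)-F(z)$, where $e_1,e_2$ are the unit vectors.

Let $p$ be a probability mass function on $\ZZ_+^2$, and let $b=(b_1,b_2)$ be a pair of regularly varying functions with positive indices. The \emph{distribution} is regularly varying with scaling $b$ and tail measure $\nu\neq0$ if
\[
\lim_{t\to\infty}t\sum_z\phi(z/b(t))\,p(z)=\int\phi\dd\nu<\infty
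\]
for all bounded continuous $\phi\ge0$ on $\RR_+^2$ that vanish near the origin. Following \cite{WR}, the \emph{mass function} is regularly varying if, for some such $b$ and some regularly varying $A>0$,
\begin{equation}\label{rvpmf}
\lim_{n\to\infty}\frac{p([b(n)x])}{A(n)}\in(0,\infty)\qquad\text{for every }x\in(0,\infty)^2.
\end{equation}
It is \emph{embeddable} if the limit also holds along real values of $n$.

For the scaling $b(t)=t^c$ we put
\[
\kappa=1+c_1+c_2,\qquad p_t(x)=t^\kappa p([t^cx]).
\]
By uniform continuity of test functions, regular variation of the distribution with this scaling implies
\begin{equation}\label{vague}
p_t(x)\dd x\to\nu(\mathrm{d}x)\quad\text{vaguely on }(0,\infty)^2.
\end{equation}

\subsection{Perturbed Preferential Attachment Network Models}\label{model}
Fix $\alpha,\beta,\gamma,\lambda,\mu>0$ with $\alpha+\beta+\gamma=1$, and write $\delta_1=\lambda$, $\delta_2=\mu$. A \emph{perturbation} is a pair $g=(g_1,g_2)$ of real functions on $\ZZ_+^2$ with $g_k(z)=0$ when $z_k=0$. For $j\ge0$ set
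\[
\|g\|_j=\max_{k=1,2}\ \sup_{z:\,2^j\le z_k<2^{j+1}}\frac{|g_k(z)|}{\sqrt{z_k}},
\]
and define
\[
\|g\|=\sup_j\|g\|_j,\qquad D_1(g)=\sum_j\|g\|_j,\qquad D_2(g)=\sum_j\|g\|_j^2.
\]
We always assume $\|g\|\le1/2$. A node with in-degree $z_1$ and out-degree $z_2$ has the positive weights
\[
f_k(z)=z_k+\delta_k+g_k(z),\qquad k=1,2.
\]

Start from a finite non-empty directed graph and add one edge at each step.
\begin{enumerate}
\item[(i)] With probability $\alpha$, the edge runs from a new node to an old node.
\item[(ii)] With probability $\beta$, it runs between two independently chosen old nodes.
\item[(iii)] With probability $\gamma$, it runs from an old node to a new node.
\end{enumerate}
An old target is chosen with probability proportional to $f_1$, and an old source with probability proportional to $f_2$. When the graph has $n$ edges, let $N(n)$ be the number of nodes and $N_z(n)$ the number with degree pair $z$. The case $g=0$ is the model in \cite{WR}, whose exponents are
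\[
c_k^0=\frac{\beta_k}{1+(\alpha+\gamma)\delta_k}\in(0,1),\qquad \beta_1=\alpha+\beta,\quad\beta_2=\beta+\gamma.
\]

An \emph{envelope} is a non-increasing, slowly varying sequence $\eps:\ZZ_+\to(0,1/2]$. Let $\cG(\eps)$ be the class of perturbations satisfying
\[
|g_k(z)|\le\eps(z_k)\sqrt{z_k},\qquad z\in\ZZ_+^2,\quad k=1,2.
\]
For $g\in\cG(\eps)$ we have $\|g\|_j\le\eps(2^j)$. Hence, for $q=1,2$,
\begin{equation}\label{condense}
\sum_{n\ge1}\eps(n)^q/n<\infty\quad\text{implies}\quad D_q(g)<\infty.
\end{equation}

Fix an interval $J=[\underline c,\bar c]\subset(0,1)$ with $c_1^0,c_2^0$ in its interior. Constants $C$ may change from line to line. They depend only on the five model parameters, on $J$, and on any subscripts. The symbol $\asymp$ denotes two-sided bounds with such constants.

\subsection{Birth Processes}
Let $c\in J^2$. Under $\PP^g$, let $Z(s)$ be the Markov process on $\ZZ_+^2$ with generator $\cA^g=\sum_kc_kf_k\nabla_k$ and initial law
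\[
\pi_0(e_1)=\frac{\gamma}{\alpha+\gamma},\qquad\pi_0(e_2)=\frac{\alpha}{\alpha+\gamma}.
\]
The rates grow linearly, so there is no explosion. With $T$ an independent unit exponential variable, define
\[
p^g(z)=\PP^g[Z(T)=z].
\]
For now $c$ is a free parameter, and $p^0$ denotes the case $g=0$ with the \emph{same} $c$. In Section~\ref{app1} the network will select a value of $c$.

\begin{lemma}\label{measure}
Under $\PP^g$, $e^{-sc}Z(s)\to W\in(0,\infty)^2$ almost surely, and
\begin{equation}\label{mom}
\EE^gZ_k(s)^q\le C_qe^{qc_ks},\qquad q>0.
\end{equation}
The distribution of $Z(T)$ is regularly varying with scaling $t^c$ and tail measure
\begin{equation}\label{nu}
\nu^g(\cdot)=\int_\RR e^{-r}\,\PP^g[e^{rc}W\in\cdot\,]\dd r.
\end{equation}
In particular, $\nu^g$ puts no mass on the axes.
\end{lemma}

\begin{proof}
Write each coordinate as a time change of a unit Poisson process \cite[Chapter 6]{EK}. This gives independent unit exponential variables $\xi_{k,m}$ such that the time spent by $Z_k$ at level $m\ge1$ lies between the two numbers
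\begin{equation}\label{hold}
\frac{\xi_{k,m}}{c_k(m+\delta_k\pm\sqrt m/2)}.
\end{equation}
The series $\sum_m(\xi_{k,m}-1)/m$ and $\sum_m\xi_{k,m}m^{-3/2}$ converge almost surely. So the time needed to reach $m$, minus $c_k^{-1}\log m$, has a finite limit, which proves the first assertion. The function
\[
V(z)=\prod_{0\le m<z_k}\Bigl(1+\frac q{m+\delta_k+\sqrt m}\Bigr)
\]
is of exact order $(1+z_k)^q$ and satisfies $\cA^gV\le qc_kV$. This gives \eqref{mom}. Finally, for a test function $\phi$,
\[
t\,\EE^g\phi(t^{-c}Z(T))=\int_{-\log t}^\infty e^{-r}\,\EE^g\phi\bigl(t^{-c}Z(\log t+r)\bigr)\dd r.
\]
By \eqref{mom} with $q=2/\underline c$, the expectation on the right is at most $C_\phi\min(1,e^{2r})$. Dominated convergence gives \eqref{nu}.
\end{proof}

The density of $\PP^g$ with respect to $\PP^0$ on paths up to time $s$ is the martingale
\[
L_s^g=\exp\Bigl(-\sum_kc_k\int_0^sg_k(Z(u))\dd u\Bigr)\prod_k\ \prod_{u\le s:\ Z_k\text{ jumps at }u}\Bigl(1+\frac{g_k(Z(u-))}{Z_k(u-)+\delta_k}\Bigr).
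\]
A coordinate leaves each level only once, so the squares of the fractions in this product add up to at most $2D_2(g)$. For $\|g\|\le1/8$ it follows that
\begin{equation}\label{Lineq}
L_s^gL_s^{-g}\ge e^{-CD_2(g)},\qquad (L_s^g)^q\le e^{CD_2(g)}L_s^{qg}\quad(q=2,4).
\end{equation}

When $g=0$, the coordinates evolve independently, with transition functions
\begin{equation}\label{NB}
P_s^{(k)}(l,n)=\frac{\Gamma(n+\delta_k)}{\Gamma(l+\delta_k)(n-l)!}\,e^{-c_k(l+\delta_k)s}(1-e^{-c_ks})^{n-l},\qquad n\ge l.
\end{equation}
Define the Green function
\[
G(y,z)=\int_0^\infty e^{-s}P_s^{(1)}(y_1,z_1)P_s^{(2)}(y_2,z_2)\dd s,
\]
so that $p^0=\sum_l\pi_0(l)G(l,\cdot)$. Let $\varphi_y$ be the joint density of independent gamma variables with unit scale and shapes $y_1+\delta_1$, $y_2+\delta_2$. Part (1) of the next lemma is essentially the calculation in \cite[Section 4.1]{WR}.

\begin{lemma}\label{linear}
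\begin{enumerate}
\item For each $y$, locally uniformly in $x\in(0,\infty)^2$,
\[
t^\kappa G(y,[t^cx])\to\int_\RR e^{-\kappa r}\varphi_y(e^{-rc}x)\dd r.
\]
Hence $p_t^0$ converges locally uniformly to a positive continuous function.
\item For $z\ne0$, $G(0,z)\asymp p^0(z)$ and $G(y,z)\le C_y\,p^0(z)$.
\item If $(1,1)\le z\le z'\le2z$, then $p^0(z')\asymp p^0(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Replace $x$ by any $x_t\to x$ and substitute $s=\log t+r$. Stirling's formula and dominated convergence, using $(1-u)^n\le e^{-nu}$, give the limit.

(2) Conditioning on the first jump gives
\[
(1+c_1\delta_1+c_2\delta_2)\,G(0,z)=\sum_kc_k\delta_kG(e_k,z).
\]
For $y\ne0$, use $p^0(z)\ge\PP^0[Z\text{ visits }y\text{ before }T]\,G(y,z)$.

(3) The gamma factors in $G(0,z)$ are of order $z_1^{\delta_1-1}z_2^{\delta_2-1}$. The remaining integral $F(z)$ decreases in $z$. If $e^{-\underline cs_0}=1/2$, then $(1-e^{-c_k(s+s_0)})^2\ge1-e^{-c_ks}$, so $F(2z)\ge F(z)/C$.
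\end{proof}

\section{Regular Variation and Dini Conditions}\label{dini}
No negative binomial formula is available for $p^g$, so we compare it with $p^0$. The following estimate says that a perturbation of size $\sqrt{z_k}$ on one dyadic range of degrees has a bounded first order effect, uniformly over the quadrant. The operator $\nabla_k$ acts on the first argument of $G$.

\begin{lemma}\label{key}
There is a constant $C_*$ such that, for $k=1,2$, $j\ge0$ and $z\ne0$,
\[
\sum_{y:\,2^j\le y_k<2^{j+1}}\sqrt{y_k}\;p^0(y)\,|\nabla_kG(y,z)|\le C_*\,p^0(z).
\]
\end{lemma}

\begin{proof}
Take $k=1$, and in this proof abbreviate $P^{(1)},c_1,\delta_1$ to $P,c,\delta$. For $l\in\{0,1\}$ and $1\le m\le n$ put
\[
I_s(l,m,n)=\int_0^sP_r(l,m)\,|P_{s-r}(m+1,n)-P_{s-r}(m,n)|\dd r.
\]
We first show that
\begin{equation}\label{onedim}
I_s(l,m,n)\le C\,\omega(m,n)\sum_{i=0}^2P_s(i,n),\qquad\omega(m,n):=m^{-3/2}\sqrt{\frac n{n-m+1}}.
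\end{equation}

Let $l=0$. Set
\[
v=\frac{e^{cr}-1}{e^{cs}-1},\qquad w=\frac n{e^{cs}-1},\qquad B(v)=\binom nmv^m(1-v)^{n-m}.
\]
From \eqref{NB} we obtain $P_r(0,m)P_{s-r}(m,n)=P_s(0,n)B(v)$ and
\[
\frac{P_{s-r}(m+1,n)}{P_{s-r}(m,n)}-1=\frac1{m+\delta}\Bigl[w-\delta+\Bigl(1+\frac wn\Bigr)\frac{nv-m}{1-v}\Bigr].
\]
Since $\mathrm{d}v/\mathrm{d}r\ge cv$ and $B'(v)=B(v)(m-nv)/(v(1-v))$,
\[
I_s(0,m,n)\le\frac{P_s(0,n)}{cm}\Bigl[(w+\delta)\int_0^1\frac{B(v)}v\dd v+(1+w)\int_0^1|B'(v)|\dd v\Bigr].
\]
The first integral equals $1/m$. By unimodality and Stirling's formula, the second is at most $2B(m/n)\le C\sqrt{n/(m(n-m+1))}$. As $wP_s(0,n)=\delta P_s(1,n)$, we conclude that
\[
I_s(0,m,n)\le C\,\omega(m,n)\,[P_s(0,n)+P_s(1,n)].
\]
For $l=1$ and $m\ge2$, apply this bound with $(\delta+1,m-1,n-1)$ in place of $(\delta,m,n)$. For $l=m=1$, use $P_r(1,1)\le P_r(0,0)$ and condition on the first jump:
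\begin{align*}
I_s(1,1,n)&\le\int_0^s\bigl[P_r(1,1)P_{s-r}(2,n)+P_r(0,0)P_{s-r}(1,n)\bigr]\dd r\\
&\le\frac{P_s(1,n)}{c(1+\delta)}+\frac{P_s(0,n)}{c\delta}.
\end{align*}
This proves \eqref{onedim}.

Now apply the Chapman--Kolmogorov equation in the second coordinate, followed by \eqref{onedim} and Lemma~\ref{linear}(2). For $1\le m\le z_1$,
\begin{align*}
\sum_{y:\,y_1=m}p^0(y)|\nabla_1G(y,z)|&\le\sum_l\pi_0(l)\int_0^\infty e^{-s}I_s(l_1,m,z_1)P_s^{(2)}(l_2,z_2)\dd s\\
&\le C\,\omega(m,z_1)\sum_{y\in\{0,1,2\}^2}G(y,z)\ \le\ C\,\omega(m,z_1)\,p^0(z).
\end{align*}
Terms with $m>z_1$ vanish. The sum of $\sqrt m\,\omega(m,n)$ over $2^j\le m<2^{j+1}$, $m\le n$, is at most $\sqrt2$ if $n\ge2^{j+2}$. Otherwise it is at most $2^{-j}\sqrt n\cdot2\sqrt{2^j}\le4$.
\end{proof}

Put $\eps_1=\min\{1/8,\,1/(8C_*)\}$, and write $H^g(z)=p^g(z)/p^0(z)$ for $z\ne0$.

\begin{theorem}[Dini case]\label{thm1}
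Suppose $\|g\|\le\eps_1$ and $D_1=D_1(g)<\infty$. Then:
\begin{enumerate}
\item For all $z\ne0$, $|H^g(z)-1|\le CD_1e^{CD_1}$ and $H^g(z)\ge\frac12e^{-CD_1}$.
\item As $t\to\infty$, $p_t^g$ converges locally uniformly on $(0,\infty)^2$ to a positive continuous density of $\nu^g$. Thus $p^g$ is regularly varying and embeddable.
\end{enumerate}
\end{theorem}

\begin{remark}
{\rm No smoothness or monotonicity of $g$ is assumed, and the bounds in (1) hold on the axes as well.}
\end{remark}

\begin{proof}
(1) The function $F=G(\cdot,z)$ has finite support, and $F-\cA^0F$ is the indicator of $z$. Dynkin's formula gives $\sum_yp^g(y)(F-\cA^gF)(y)=\sum_y\pi_0(y)F(y)$, that is,
\begin{equation}\label{resolvent}
p^g(z)=p^0(z)+\sum_kc_k\sum_{y\le z}p^g(y)\,g_k(y)\,\nabla_kG(y,z).
\end{equation}
Let $j(m)=[\log_2m]$, with $j(0)=-1$. By Lemma~\ref{key},
\begin{equation}\label{volterra}
|H^g(z)-1|\le C_*\sum_k\sum_{j=0}^{j(z_k)}\|g\|_j\max\{H^g(y):y\le z,\ j(y_k)=j\}.
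\end{equation}
Set $\psi_{-1}=1$ and $\psi_j=\prod_{i=0}^j(1-4C_*\|g\|_i)^{-1}\le e^{8C_*D_1}$. Then $4C_*\|g\|_j\psi_j=\psi_j-\psi_{j-1}$. Write $\psi(z)=\psi_{j(z_1)}\psi_{j(z_2)}$, and let $M$ be the maximum of $H^g/\psi$ over $0<|z|\le n$. For such $z$, the sums in \eqref{volterra} telescope to give $H^g(z)\le1+M\psi(z)/2$. So $M\le2$ for every $n$, and
\[
H^g\le2e^{16C_*D_1}.
\]
Inserting this in \eqref{volterra} proves the first bound. Since $H^g(z)=\EE^0[L_T^g\mid Z(T)=z]$, the Cauchy--Schwarz inequality and \eqref{Lineq} give $H^gH^{-g}\ge e^{-CD_2(g)}$. The upper bound for $H^{-g}$ and $D_2\le D_1$ now give the second bound.

(2) Let $x$ range over a compact set $K\subset(0,\infty)^2$. Put $z=[t^cx]$ in \eqref{resolvent} and multiply by $t^\kappa$. By Lemma~\ref{linear}(1), each term converges uniformly on $K$ to a continuous function. We control the tails of the sum for $k=1$; the case $k=2$ is the same.

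By Lemma~\ref{key}, the terms with $y_1\ge2^i$ contribute at most
\[
C_*\,(\sup H^g)\;p_t^0(x)\sum_{j\ge i}\|g\|_j,
\]
which is uniformly small for large $i$. For the other terms it suffices, since $\sum_yp^g(y)=1$, to bound $t^\kappa G(y,z)$ uniformly over $y_1\le2^i$, $x\in K$ and large $t$. Only finitely many of these $y$ have $y_2=0$, and Lemma~\ref{linear}(1) covers them. If $y_2\ge1$, the negative binomial law $P_s^{(2)}(y_2,\cdot)$ has a geometric convolution factor, so $P_s^{(2)}(y_2,z_2)\le e^{-c_2s}$. A beta integral then gives
\[
G(y,z)\le\int_0^\infty e^{-(1+c_2)s}P_s^{(1)}(y_1,z_1)\dd s\le C_i\,z_1^{-1-(1+c_2)/c_1}\le C_{i,K}\,t^{-\kappa}.
\]
So $p_t^g$ converges uniformly on $K$ to a continuous limit. The limit is positive by (1), and is a density of $\nu^g$ by \eqref{vague}.
\end{proof}

If only $D_2(g)$ is finite, $H^g$ may be unbounded. The likelihood martingale still converges, and this is enough at almost every point.

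\begin{theorem}[Square Dini case]\label{thm2}
Suppose $\|g\|\le\eps_1/2$ and $D_2(g)<\infty$. Then $\nu^g$ has a density $\Lambda^g$, and $p_t^g(x)\to\Lambda^g(x)\in(0,\infty)$ for almost every $x\in(0,\infty)^2$.
\end{theorem}

\begin{proof}
\emph{Step 1: the density.} Write $L=L^g$. By \eqref{Lineq} and Doob's inequality, $L^*=\sup_sL_s$ has a finite fourth moment under $\PP^0$. Hence $L_s\to L_\infty=\mathrm{d}\PP^g/\mathrm{d}\PP^0$. Moreover $L_\infty>0$ almost surely, by the first inequality in \eqref{Lineq}.

We use the following theorem of Kendall \cite{Ken}, in its form for linear birth processes with immigration. Under $\PP^0$, given $Z(0)=l$, the limit $W$ has density $\varphi_l$. Given also $W=w$, the processes $Z_k(s)-l_k$ are independent Poisson processes with mean functions $w_k(e^{c_ks}-1)$. Call this conditional law $\PP^{l,w}$. For a path functional $X\ge0$ define
\[
\Lambda[X](x)=\sum_l\pi_0(l)\int_\RR e^{-\kappa r}\varphi_l(e^{-rc}x)\,\EE^{l,e^{-rc}x}[X]\dd r.
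\]
This is a density of the measure $\int e^{-r}\EE^0[X;\,e^{rc}W\in\cdot\,]\dd r$. In particular, for $a>0$,
\begin{equation}\label{L1}
\int_{x_1>a}\Lambda[X](x)\dd x=\EE^0\bigl[X(W_1/a)^{1/c_1}\bigr]\le C_a(\EE^0X^2)^{1/2}.
\end{equation}
By \eqref{nu}, $\Lambda^g:=\Lambda[L_\infty]$ is a density of $\nu^g$. It is positive and finite almost everywhere.

In Steps 2--4, fix $x$, let $t$ be large, and put
\[
z=[t^cx],\qquad\sigma=\inf\{s:Z(s)\not\le z/2\}.
\]

\emph{Step 2: negligible paths.} Define $\vartheta$ by $\log(1/\vartheta)=2+8/\underline c$, and let
\[
\Omega_t=\{Z(T)=z,\ \ T\ge\tfrac23\log t,\ \ Z_k(\sigma)>\vartheta z_k\text{ for }k=1,2\}.
\]
We claim that every perturbation $g'$ satisfies
\begin{equation}\label{negl}
p^{g'}(z)-\PP^{g'}(\Omega_t)=o(t^{-\kappa}).
\end{equation}
By \eqref{mom}, $\PP^{g'}[Z_1(\frac23\log t)\ge z_1]$ decays faster than any power of $t$. Next suppose $Z(T)=z$ and, say, $Z_1(\sigma)\le\vartheta z_1$. Then $Z_2(\sigma)>z_2/2$, and \eqref{hold} gives
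\[
\frac12\sum_{\vartheta z_1<m<z_1}\frac{\xi_{1,m}}m\ \le\ T-\sigma\ \le\ \frac2{\underline c}\sum_{z_2/2<m\le z_2}\frac{\xi_{2,m}}m.
\]
The means of the two sums tend to $\log(1/\vartheta)$ and $\log2$. By the choice of $\vartheta$, one sum must differ from its mean by more than $1$. By Bernstein's inequality this has probability at most $Ce^{-\min(z_1,z_2)/C}$, which proves \eqref{negl}.

\emph{Step 3: the path before $\sigma$.} For all $X\ge0$ determined by the path up to time $\sigma$, we claim that
\begin{equation}\label{before}
t^\kappa\,\EE^0[X;\Omega_t]\le C\Lambda[X](x).
\end{equation}
Let $s=\log t+r\ge\frac23\log t$, $w=e^{-rc}x$ and $l\in\{e_1,e_2\}$. Given $Z(0)=l$ and $Z(s)=z$, the path on $[0,s]$ has the same law under $\PP^0$ and $\PP^{l,w}$, because conditioning a Poisson process on its count removes a constant factor from its intensity. Put $n_k=z_k-l_k$. Since $w_k\le x_kt^{c_k/3}$,
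\[
|w_k(e^{c_ks}-1)-n_k|\le w_k+2\le\sqrt{n_k}.
\]
So $\PP^{l,w}[Z(s)=z]\ge(z_1z_2)^{-1/2}/C$ by Stirling's formula. On the other hand, any Poisson variable equals $n$ with probability at most $n^{-1/2}$, and $z_k-Z_k(\sigma)\ge z_k/2-1$. Thus the $\PP^{l,w}$-probability of $Z(s)=z$, given the path up to $\sigma$, is at most $C(z_1z_2)^{-1/2}$. It follows that
\[
\EE^0[X\mid Z(0)=l,\ Z(s)=z]\le C\,\EE^{l,w}[X].
\]
Also $n_ke^{-c_ks}-w_k\to0$ and $n_ke^{-c_ks}/w_k\to1$, uniformly in these $s$. Hence \eqref{NB} and $(1-u)^n\le e^{-nu}$ give
\[
\PP^0[Z(s)=z\mid Z(0)=l]\le Ce^{-(c_1+c_2)s}\varphi_l(w).
\]
Multiplying the last two bounds and integrating against $\pi_0(l)e^{-s}\dd s$ proves \eqref{before}.

\emph{Step 4: the path after $\sigma$.} Let
\[
\tilde g_k(y)=g_k(y)\,\mathbf 1\{y\not\le z/2,\ \vartheta z_k<y_k\le z_k\}.
\]
On $\Omega_t$ we have $L_T=L_\sigma L_T^{\tilde g}$. The perturbation $\tilde g$ involves a bounded number of dyadic ranges, all moving to infinity, and $\|g\|_j\to0$. So $D_1(\tilde g)\to0$. By \eqref{Lineq} and Theorem~\ref{thm1}(1),
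\[
\EE^0[(L_T^{\tilde g}-1)^2\mid Z(T)=z]\le e^{CD_2(\tilde g)}H^{2\tilde g}(z)-2H^{\tilde g}(z)+1\to0.
\]
Apply the Cauchy--Schwarz inequality, \eqref{before} with $X=L_\sigma^2$, and the boundedness of $p_t^0(x)$. We obtain
\begin{equation}\label{after}
t^\kappa\,\EE^0[\,|L_T-L_\sigma|;\Omega_t]\to0
\end{equation}
whenever $\Lambda[(L^*)^2](x)<\infty$. By \eqref{L1}, this covers almost every $x$.

\emph{Step 5: truncation.} Put
\[
g^M(y)=g(y)\mathbf 1\{|y|\le M\},\qquad\sigma_M=\inf\{s:|Z(s)|>M\},\qquad X_M=\sup_{s\ge\sigma_M}|L_s-L_{\sigma_M}|.
\]
The likelihood of $g^M$ is $L_{s\wedge\sigma_M}$, so Theorem~\ref{thm1}(2) gives $p_t^{g^M}\to\Lambda[L_{\sigma_M}]$ almost everywhere. For large $t$ we have $\sigma\ge\sigma_M$. Use \eqref{negl} for $g$ and $g^M$, then \eqref{after}, and then \eqref{before} with $X=|L_\sigma-L_{\sigma_M}|\le X_M$. This yields
\[
\limsup_{t\to\infty}|p_t^g(x)-p_t^{g^M}(x)|\le C\Lambda[X_M](x)\quad\text{for almost every }x.
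\]
Also $|\Lambda^g-\Lambda[L_{\sigma_M}]|\le\Lambda[X_M]$ almost everywhere. Since $\EE^0X_M^2\to0$, \eqref{L1} shows that $\Lambda[X_M]\to0$ almost everywhere along a subsequence. The theorem follows.
\end{proof}

\subsection{Application to the Preferential Attachment Model}\label{app1}
In the perturbed network the total weights depend on the whole degree sequence, so we must show that their growth rates converge. This leads to the equations
\begin{equation}\label{fixed}
c_k=\frac{\beta_k}{1+(\alpha+\gamma)\bigl(\delta_k+\sum_zg_k(z)p^g(z)\bigr)},\qquad k=1,2,
\end{equation}
in which $p^g$ itself depends on $c$.

\begin{lemma}\label{network}
There is $\eps_0\in(0,\eps_1/2]$ such that, if $\|g\|\le\eps_0$, then \eqref{fixed} has exactly one solution $c\in J^2$. For this $c$, $N_z(n)/N(n)\to p^g(z)$ almost surely for every $z$.
\end{lemma}

\begin{proof}
We use the differential equation method of stochastic approximation, together with a contraction argument.

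For a Borel function $c(\cdot):\RR\to J^2$, let $Q^c_{s,\tau}$ be the law at time $s$ of the birth process with rates $c_k(u)f_k$, started from $\pi_0$ at time $s-\tau$. Then $x^c(s)=\int_0^\infty e^{-\tau}Q^c_{s,\tau}\dd\tau$ solves, in integrated form,
\begin{equation}\label{ode}
x_z'=\pi_0(z)-x_z+\sum_kc_k(s)\bigl[f_k(z-e_k)x_{z-e_k}-f_k(z)x_z\bigr],\qquad s\in\RR,
\end{equation}
where terms with a negative index are zero. By induction on $|z|$, it is the only solution whose coordinates are bounded on $\RR$. Take $\eps_0$ so small that $(1+\eps_0)\bar c\le c^*:=(1+\bar c)/2$. Since $f_k\le(1+\eps_0)(z_k+\delta_k)$, the first moment of $Q^c_{s,\tau}$ is at most $Ce^{c^*\tau}$. Define $(\Psi c)_k(s)$ as the right side of \eqref{fixed} with $x^c(s)$ in place of $p^g$. It equals $c_k^0+O(\eps_0)$, so it lies in $J$ for small $\eps_0$.

Let $c,c'$ be two such functions at uniform distance $\Delta$, with laws $Q=Q^c_{s,\tau}$ and $Q'=Q^{c'}_{s,\tau}$. The relative entropy of the two path laws is
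\[
\EE\int_{s-\tau}^s\sum_k\Bigl(c_k\log\frac{c_k}{c_k'}-c_k+c_k'\Bigr)f_k(Z(u))\dd u\le C\Delta^2e^{c^*\tau}.
\]
It bounds the squared Hellinger distance $\sum_z(\sqrt{Q(z)}-\sqrt{Q'(z)})^2$. As $g_k(z)^2\le\eps_0^2|z|$, the Cauchy--Schwarz inequality gives
\[
\Bigl|\sum g_k(Q-Q')\Bigr|\le\Bigl(2\sum g_k^2(Q+Q')\Bigr)^{1/2}\Bigl(\sum(\sqrt Q-\sqrt{Q'})^2\Bigr)^{1/2}\le C\eps_0\Delta e^{c^*\tau}.
\]
Since $c^*<1$, $\Psi$ is a contraction for small $\eps_0$. It commutes with time shifts, so its unique fixed point is constant. The constant fixed points are exactly the solutions of \eqref{fixed}.

Now consider the network. Let $S_k(n)$ be the sum of the weights $f_k$ over all nodes, and put
\[
\hat x_z(n)=\frac{N_z(n)}{(\alpha+\gamma)n},\qquad\hat c_k(n)=\frac{\beta_kn}{S_k(n)}.
\]
We have $N(n)/n\to\alpha+\gamma$ almost surely, and
\begin{equation}\label{total}
\frac{S_k(n)}n=1+\delta_k\frac{N(n)}n+(\alpha+\gamma)\sum_zg_k(z)\hat x_z(n).
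\end{equation}
The last term is at most $\eps_0$ in modulus, so $\hat c(n)\in J^2$ eventually. The conditional mean of $(N_z(n+1)-N_z(n))/(\alpha+\gamma)$, given the past, is
\[
\pi_0(z)+\sum_k\hat c_k(n)\bigl[f_k(z-e_k)\hat x_{z-e_k}(n)-f_k(z)\hat x_z(n)\bigr]+O_z(1/n),
\]
where the error accounts for loops. The martingale part of $N_z(n)$ has bounded increments and is therefore $o(n)$ almost surely.

Fix an outcome on which these almost sure statements hold for all $z$. Since $\hat x_z(n+1)-\hat x_z(n)=O(1/n)$, any sequence $n_i\to\infty$ has a subsequence along which $\hat x_z([n_ie^s])$ converges, locally uniformly in $s\in\RR$ and for every $z$, to a bounded function $x_z(s)$. We have $\sum_z|z|\hat x_z(n)=2/(\alpha+\gamma)$ and $g_k(z)=o(|z|)$, so we may pass to the limit in \eqref{total}. Thus $\hat c([n_ie^s])$ converges locally uniformly to the function $c(s)$ given by \eqref{fixed} with $x(s)$ in place of $p^g$. Summing the conditional means shows that $x$ solves \eqref{ode}. Hence $x=x^c$ and $c=\Psi c$. So $c$ is the constant solution, and $x(0)=p^g$ for every such subsequence.
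\end{proof}

Combining Lemmas~\ref{measure} and \ref{network} with the two theorems gives the following extension of the limit relation in \cite{WR}.

\begin{proposition}\label{suff}
Suppose $\|g\|\le\eps_0$, and let $c\in J^2$ solve \eqref{fixed}. The limiting degree distribution of the network is regularly varying with scaling $t^c$. If $D_2(g)<\infty$, its mass function satisfies \eqref{local} almost everywhere, with $\Lambda$ a density of the tail measure. If $D_1(g)<\infty$, then \eqref{local} holds everywhere and locally uniformly, with $\Lambda$ continuous.
\end{proposition}

\section{Sharpness and Riesz Products}\label{riesz}
The orbits $\{t^cx:t>0\}$ are the level sets of
\[
\theta(x)=c_1^{-1}\log x_1-c_2^{-1}\log x_2.
\]
When its smaller degree is $m$, a node still moves across orbits by a random amount of order $m^{-1/2}$. We bias this motion slightly at every scale, in such a way that the biases multiply.

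\begin{theorem}\label{thm3}
Let $c\in J^2$, and let $\eps$ be an envelope with $\sum\eps(n)/n=\infty$. There is $g\in\cG(\eps)$ with the following properties.
\begin{enumerate}
\item For $k=1,2$, $\nabla_kf_k\ge1/2$ and $\sum_zg_k(z)p^g(z)=0$.
\item We have $p_t^g\to\infty$ on a dense subset of $(0,\infty)^2$ and $p_t^g\to0$ on another. Moreover, \eqref{rvpmf} fails for $p^g$ for every choice of $b$ and $A$.
\item If also $\sum\eps(n)^2/n=\infty$, then $p_t^g\to0$ almost everywhere, and $\nu^g$ is singular with respect to Lebesgue measure.
\end{enumerate}
\end{theorem}

\begin{remark}
{\rm The centering in (1) will make the network select the exponents of the linear model.}
\end{remark}

\begin{proof}
\emph{Step 1: a Riesz product.} By slow variation, there is $n_0\ge0$ with $\eps(9^{n+1})\ge\eps(9^n)/2$ for $n\ge n_0$. For a small constant $\zeta\in(0,1)$ set
\[
\eta_n=\zeta\,\eps(9^{n+n_0}),\qquad\Pi_N(\theta)=\prod_{n=1}^N\bigl(1+\eta_n\cos(3^n\theta)\bigr).
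\]
Then $\eta_n/2\le\eta_{n+1}\le\eta_n\le1/2$. For $q=1,2$, the series $\sum\eta_n^q$ and $\sum\eps(n)^q/n$ diverge together. Also
\begin{equation}\label{loglip}
|\Pi_N'|/\Pi_N\le2\sum_{n\le N}\eta_n3^n\le6\eta_N3^N.
\end{equation}
For $n>N\ge1$, the trigonometric polynomial $(\Pi_n-\Pi_{n-1})/\Pi_N$ has frequencies of modulus at least $3^n/2$. The moduli of its coefficients add up to at most $\eta_N2^{n-N}$. Integrating term by term and summing over $n$, we see that $\Pi_n\dd\theta$ converges vaguely to a periodic measure $\rho$, and that for every $N\ge1$,
\begin{equation}\label{rho}
\rho(\mathrm{d}\theta)=\Pi_N(\theta)\bigl(\mathrm{d}\theta+\mathrm{d}U_N(\theta)\bigr),\qquad U_N\text{ continuous},\quad|U_N|\le4\eta_N3^{-N}.
\end{equation}

\emph{Step 2: a harmonic function.} Write $a_k=z_k+\delta_k$. Let $K_z$ be the density of $\theta(V)$ when $V$ has density $\varphi_z$. It is the convolution of two rescaled log-gamma densities $\ell_a(u)=\exp(au-e^u)/\Gamma(a)$. Define
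\[
h_j(z)=\int_\RR K_z^{(j)}\dd\rho,\qquad h=h_0,
\]
where $K_z^{(j)}$ is the $j$th derivative. The identity $a(\ell_{a+1}-\ell_a)=-\ell_a'$ gives
\begin{equation}\label{harm}
c_ka_k\nabla_kh_j=(-1)^kh_{j+1},\qquad k=1,2.
\end{equation}

Let $y\in[1,\infty)^2$ and $z=[y]$, and define $N=N(z)$ by $9^{N-1}\le\min(z_1,z_2)<9^N$. Put $v=3^N|\theta-\theta(y)|$ and $\tau=\underline c/12$. We claim that
\begin{equation}\label{kernel}
\int_\RR|K_z^{(j)}(\theta)|\,e^{\tau v}\dd\theta\le C3^{jN},\qquad 0\le j\le3.
\end{equation}
Indeed, with $Y=e^u$, the ratios $\ell_a^{(j)}(u)/\ell_a(u)$ for $j=1,2,3$ are
\[
a-Y,\qquad(a-Y)^2-Y,\qquad(a-Y)^3-3Y(a-Y)-Y.
\]
If $Y$ is gamma with shape $a\ge1$, their $L^2$ norms are at most $Ca^{j/2}$. By Stirling's formula,
\[
\EE(Y/a)^{\pm\sqrt a/2}=a^{\mp\sqrt a/2}\,\Gamma(a\pm\sqrt a/2)/\Gamma(a)\le C.
\]
So the Cauchy--Schwarz inequality gives
\[
\int|\ell_a^{(j)}(u)|\,e^{\sqrt a\,|u-\log a|/4}\dd u\le Ca^{j/2},\qquad 0\le j\le3.
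\]
In the convolution $K_z$, put all derivatives on the factor with the smaller $z_k$. Since $\tau3^N/c_k\le\sqrt{a_k}/4$ and $3^N|\log(a_k/y_k)|\le C$ for both $k$, \eqref{kernel} follows.

Let $R=\Pi_N(\theta(y))$, and take $\zeta$ so small that $12\eta_1\le\tau$. By \eqref{loglip}, $\Pi_N\le Re^{\tau v}$ and $|\Pi_N-R|\le C\eta_NRe^{\tau v}$. By \eqref{rho} and integration by parts,
\[
h_j(z)-R\int K_z^{(j)}\dd\theta=\int K_z^{(j)}(\Pi_N-R)\dd\theta-\int\bigl(K_z^{(j)}\Pi_N\bigr)'\,U_N\dd\theta.
\]
For $j\le2$, the right side is at most $C\eta_N3^{jN}R$ in modulus, by \eqref{loglip}, \eqref{rho} and \eqref{kernel}. The integral on the left is $1$ for $j=0$ and $0$ otherwise. Hence, for small $\zeta$,
\begin{equation}\label{hbounds}
\frac12\le\frac{h(z)}{\Pi_N(\theta(y))}\le2,\qquad|h_j(z)|\le C\eta_N3^{jN}h(z)\quad(j=1,2).
\end{equation}

\emph{Step 3: the perturbation.} For $z\ge(1,1)$ define
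\[
g_k(z)=(-1)^k\frac{h_1(z)}{c_kh(z)}.
\]
On the axes set $g=0$, except that $g_k(e_k)=u_k$, with $u\in[-\eps(1),\eps(1)]^2$ to be chosen. By \eqref{harm}, for $z\ge(1,1)$,
\begin{equation}\label{doob}
f_k(z)=a_k\,\frac{h(z+e_k)}{h(z)},\qquad c_1g_1(z)+c_2g_2(z)=0.
\end{equation}
For such $z$, let $9^{n-1}\le z_k<9^n$. Then $n\ge N$, and since $\eta_n3^n$ increases in $n$,
\[
|g_k(z)|\le C\eta_N3^N\le C\eta_n3^n\le C\zeta\,\eps(z_k)\sqrt{z_k}.
\]
So $g\in\cG(\eps)$ for small $\zeta$, and in particular $h(z+e_k)\ge h(z)/2$. By \eqref{harm} and \eqref{hbounds},
\[
\Bigl|\nabla_k\frac{h_1}h(z)\Bigr|=\frac{|h_2(z)-h_1(z)^2/h(z)|}{c_ka_k\,h(z+e_k)}\le C\eta_N.
\]
Thus $|\nabla_kg_k|\le1/2$ off the axes for small $\zeta$. On the axes, $|\nabla_kg_k|\le\eps(1)\le1/2$. This proves $\nabla_kf_k\ge1/2$.

Summing over lattice paths $z^0,\dots,z^n=z$ with steps $z^{i+1}-z^i=e_{k_i}$, we have
\begin{equation}\label{paths}
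p^g(z)=\sum\pi_0(z^0)\,\frac{\prod_{i<n}c_{k_i}f_{k_i}(z^i)}{\prod_{i\le n}\bigl(1+c_1f_1(z^i)+c_2f_2(z^i)\bigr)}.
\end{equation}
In particular $p^g(z)$ is continuous in $u$, and $p^g(e_k)\ge1/C$. By \eqref{mom}, $\sum|z|p^g(z)\le C$. Therefore the map
\[
u\mapsto\Bigl(-\frac1{p^g(e_k)}\sum_{z\ge(1,1)}g_k(z)p^g(z)\Bigr)_{k=1,2}
\]
is continuous, with coordinates bounded by $C\zeta\eps(1)$. For small $\zeta$, Brouwer's theorem gives a fixed point $u$. This choice completes the proof of (1).

\emph{Step 4: failure of regular variation.} Let $z\ge(1,1)$, and compare a term of \eqref{paths} with the same term for $g=0$. The initial state contributes a factor between $1/C$ and $C$. By \eqref{doob}, the rest of the ratio telescopes to $h(z)/h(z^*)$, where $z^*$ is the first point of the path off the axes. Since $N(z^*)=1$, we have $h(z^*)\asymp1$. By \eqref{hbounds},
\begin{equation}\label{compare}
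p^g([y])\asymp p^0([y])\;\Pi_{N([y])}(\theta(y)),\qquad y\in[1,\infty)^2.
\end{equation}
For $N\ge j\ge1$,
\begin{equation}\label{peaks}
\begin{aligned}
\Pi_N(\theta)&\ge2^{-j}\prod_{j<n\le N}(1+\eta_n)&&\text{if }3^j\theta\in2\pi\ZZ,\\
\Pi_N(\theta)&\le2^{j}\prod_{j<n\le N}(1-\eta_n)&&\text{if }3^j\theta\in\pi+2\pi\ZZ.
\end{aligned}
\end{equation}
As $N\to\infty$, these bounds tend to $\infty$ and $0$ respectively. Since $\theta(t^cx)=\theta(x)$, the first assertion of (2) follows from \eqref{compare} and Lemma~\ref{linear}(1).

Suppose \eqref{rvpmf} holds for some $b$ and $A$, and let $F_n(x)=p^g([b(n)x])/A(n)$. All $F_n$ are continuous on the dense $G_\delta$ set $E$ where no $b_k(n)x_k$ is an integer. The relatively closed sets
\[
\{x\in E:1/M\le F_n(x)\le M\text{ for all }n\ge M\},\qquad M=1,2,\dots,
\]
cover $E$. By Baire's theorem, one of them contains $E\cap O$ for an open rectangle $O$ with compact closure in $(0,\infty)^2$. By right continuity of the integer part, the bounds hold throughout $O$. Then \eqref{compare} and Lemma~\ref{linear}(3) show that the values
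\[
\Pi_{N([b(n)x])}\bigl(\theta(b(n))+\theta(x)\bigr),\qquad x\in O,
\]
have bounded ratios as $n\to\infty$. But the argument ranges over an interval of fixed length. For a fixed large $j$, every such interval contains points of both kinds in \eqref{peaks}. Since $N([b(n)x])\to\infty$ uniformly on $O$, this is a contradiction, and (2) is proved.

\emph{Step 5: singularity.} Suppose $B_N=\sum_{n\le N}\eta_n^2\to\infty$. We follow the classical argument for Riesz products. Since $\log(1+u)\le u-u^2/4$ for $|u|\le1/2$,
\[
\log\Pi_N(\theta)\le\sum_{n\le N}\eta_n\cos(3^n\theta)-\frac18\sum_{n\le N}\eta_n^2\cos(2\cdot3^n\theta)-\frac{B_N}8.
\]
A lacunary trigonometric series with square summable coefficients converges almost everywhere \cite[Chapter V, Section 6]{Zyg}. As $\sum\eta_n^2/B_n^2<\infty$, Kronecker's lemma shows that both sums are $o(B_N)$ almost everywhere. So $\Pi_N\to0$ almost everywhere, and by \eqref{compare} the same holds for $p_t^g$.

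By \eqref{loglip} and \eqref{rho},
\[
\rho[\theta-3^{-N},\theta+3^{-N}]\le C3^{-N}\Pi_N(\theta).
\]
Thus $\rho$ has derivative zero almost everywhere and is singular. Let $K\subset(0,\infty)^2$ be compact. For $x\in K$ and large $t$, $N([t^cx])$ differs from $N([t^c])$ by a bounded amount, so
\[
p_t^g(x)\le C_K\,\Pi_{N([t^c])}(\theta(x)).
\]
In the smooth coordinates $(\theta,r)=(\theta(x),\log x_1)$, \eqref{vague} gives $\nu^g\le C_K\,\rho(\mathrm{d}\theta)\dd r$ on the interior of $K$. Since $\nu^g$ puts no mass on the axes, it is singular.
\end{proof}

\subsection{Application to the Preferential Attachment Model}\label{app2}
Let $\eps\le\eps_0$ be an envelope with $\sum\eps(n)/n=\infty$, and apply Theorem~\ref{thm3} with $c=c^0$. By part (1) of that theorem, $c^0$ solves \eqref{fixed}. By Lemma~\ref{network}, the network with this perturbation has exponents $c^0$, and its limiting mass function is exactly the $p^g$ just constructed. Together with Proposition~\ref{suff} and \eqref{condense}, this proves our main conclusion.

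\begin{proposition}\label{final}
Fix the parameters of the model in Section~\ref{model}, and let $\eps$ be a positive, non-increasing, slowly varying sequence bounded by the constant $\eps_0$ of Lemma~\ref{network}. For every $g\in\cG(\eps)$, the limiting joint distribution of in- and out-degree exists and is regularly varying. Furthermore:
\begin{enumerate}
\item The joint mass function is regularly varying for every $g\in\cG(\eps)$ if and only if
\[
\sum_{n\ge1}\eps(n)/n<\infty.
\]
In that case it is embeddable, and \eqref{local} holds locally uniformly.
\item Relation \eqref{local} holds almost everywhere for every $g\in\cG(\eps)$ if and only if
\[
\sum_{n\ge1}\eps(n)^2/n<\infty.
\]
In that case the tail measure has a density. Otherwise, for some $g\in\cG(\eps)$, the tail measure is singular and the limit in \eqref{local} is zero almost everywhere.
\end{enumerate}
In both parts the counterexample can be chosen with $f_k$ strictly increasing in $z_k$, and with the tail indices $1/c_1^0$, $1/c_2^0$ of the linear model.
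\end{proposition}

\end{document}
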